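# Newton's method with line search for matrix entropy problems is globally convergent exactly on polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract** We study Newton's method for minimizing $\langle C,X\rangle+\operatorname{tr}(X\log X-X)$ over a compact spectrahedron that contains a positive definite matrix. This function is strongly convex, and it is analytic in the relative interior, where its minimizer lies. With an exact, Wolfe or backtracking line search, the method finds the minimizer for all $C$ and all strictly feasible starting points if, and only if, the spectrahedron is a polytope. Otherwise, for all $C$ outside a proper affine subspace, it converges to non-optimal points from an open set of starting points. In two regimes failure is typical. For Gibbs states of bounded Hamiltonians with spectral variance bounded below, the method fails from a uniformly random starting point with probability tending to one as the dimension grows. On spectrahedra without facets, exact and Wolfe line searches fail at sufficiently low temperature for almost every pair of cost and starting point.

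**Keywords** Newton's method · Line search · Wolfe conditions · Von Neumann entropy · Spectrahedron

**Mathematics Subject Classification** Primary 90C25; Secondary 49M15, 90C22

## 1 Introduction

Let $f$ be a strictly convex function that has a minimizer. Jarre and Toint [10] showed that Newton's method with line search need not find it. Their functions are assembled from infinitely many pieces, and the Hessian is singular at the limit point. One example needs specially selected Wolfe steps, and the other is built around a single starting point. This leaves open whether false convergence affects convex problems from applications, with ordinary line searches and ordinary starting points.

In this paper we show that it does. Let $\Omega$ be a compact spectrahedron, i.e. a compact affine section of the positive semidefinite cone, that contains a positive definite matrix. The problem

$$\text{minimize}\quad f_C(X):=\langle C,X\rangle+\operatorname{tr}(X\log X-X)\quad\text{over }X\in\Omega \tag{1}$$

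includes the computation of Gibbs states, maximum entropy estimation of quantum states, and entropy-regularized semidefinite programming [7, 12, 16]. Its minimizer is positive definite. The iterates remain in the relative interior of $\Omega$, where $f_C$ is analytic and its Hessian is uniformly positive definite.

The main result determines when the method is globally convergent, for exact, Wolfe and backtracking line searches alike. *If $\Omega$ is a polytope, the iterates always converge to the minimizer* (Theorem 3). *If it is not, then for all $C$ outside a proper affine subspace there is an open set of starting points from which they converge to a non-optimal point* (Theorem 2). In the second case every choice of Wolfe steps fails, and the failure persists when $C$ is perturbed.

We also show that these open sets can be very large.

* Let $\Omega$ consist of all $n\times n$ density matrices, and let $C$ have bounded norm and spectral variance bounded below. From a uniformly random starting point, with probability tending to one as $n\to\infty$, all iterations together remove only a vanishing fraction of the optimality gap. This holds for all three line searches (Theorem 1).
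* If $\Omega$ has no facets, then for almost every pair $(X^{(0)},C)$, exact and Wolfe line searches fail on $f_{bC}$ for all large $b$ (Theorem 4). For large $b$ they also fail on the regularized Max-Cut relaxation of every connected non-regular graph when started at the scaled identity (Corollary 1).

The mechanism differs from that of [10], where $f$ is smooth on the whole space. Here the Hessian never degenerates. Instead, the Newton direction becomes almost tangent to a curved part of the boundary. Any reasonably long step along it approaches the boundary, although the inward slope of $f_C$ tends to $-\infty$ there.

## 2 Known results and the algorithm

Newton's method with a standard line search converges for a smooth strongly convex function on an open domain if the initial level set is closed [5, Sects. 9.1, 9.5]. The entropy is finite on the boundary of its domain, so this hypothesis can fail for (1). Convergence to non-stationary points of functions that are smooth on the whole space is studied in [6, 13] and, for convex functions, in [10].

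For diagonal matrices, Newton's method for (1) goes back to the work of White, Johnson and Dantzig [19] on chemical equilibrium; see also Bigelow [3]. We claim no priority for the diagonal case of Theorem 3. For general matrices it is common to solve the dual problem [7, 12], to add a logarithmic barrier [8], or to search along exponential curves [11]. Our results do not concern these methods. Ferris and Poulin [9] apply Newton's method to a related primal problem and point to small eigenvalues as a source of difficulty.

Jamming at a boundary is known for interior point methods [18]. The closest precedent for our mechanism is the example of Muramatsu [14], in which affine scaling converges to a non-optimal point of a semidefinite program. There the objective is linear, the solution is on the boundary, and the metric is not the Hessian of the objective. We know of no earlier failure result for Newton's method on (1).

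Let $\mathbb S^n$ be the space of real symmetric, or of complex Hermitian, $n\times n$ matrices with $\langle A,B\rangle=\operatorname{tr}AB$. We write $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|$ for the spectral norm and the Euclidean vector norm. Let $\Omega=\{X\in\mathcal A\mid X\succeq0\}$, where the affine space $\mathcal A$ is parallel to a linear space $\mathcal L$ of dimension $m\ge1$. Let $\Omega^\circ\neq\emptyset$ be the set of positive definite elements of $\Omega$, and $\partial\Omega:=\Omega\setminus\Omega^\circ$.

Since $f_C(sX)=sf_{C+(\log s)I}(X)$, we may assume $\operatorname{tr}X\le1$ on $\Omega$. We may also assume $C\in\mathcal L$, because the orthogonal component adds a constant to $f=f_C$.

The gradient of $f$ is $G(X)=C+\log X$, and its Hessian is

$$\mathcal H_X[H]=\int_0^\infty(X+tI)^{-1}H(X+tI)^{-1}\,dt. \tag{2}$$

(For this and other facts from matrix analysis see [2].) In an eigenbasis of $X$, with eigenvalues $x_1\le\dots\le x_n$, the operator $\mathcal H_X$ divides the entry $H_{ij}$ by the logarithmic mean

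$$\Lambda_{ij}:=\int_0^1x_i^sx_j^{1-s}\,ds,\qquad \sqrt{x_ix_j}\le\Lambda_{ij}\le\tfrac12(x_i+x_j).$$

Hence the norm $\|H\|_X:=\langle H,\mathcal H_X[H]\rangle^{1/2}$ satisfies

$$\|H\|_F^2\le\|H\|_X^2\le\operatorname{tr}(HX^{-1}H),\qquad|\langle A,H\rangle|\le(\operatorname{tr}XA^2)^{1/2}\|H\|_X. \tag{3}$$

For fixed $Y\in\Omega^\circ$ we have $\langle G(X),Y-X\rangle\to-\infty$ as $X\to\partial\Omega$. Therefore the unique minimizer $X^*$ lies in $\Omega^\circ$, and *no singular matrix is optimal*.

The Newton direction $\Delta X\in\mathcal L$ at $X\in\Omega^\circ$ is defined by

$$\langle H,\mathcal H_X[\Delta X]+G(X)\rangle=0\quad\text{for all }H\in\mathcal L. \tag{4}$$

Let $\lambda:=\|\Delta X\|_X$. Then $\langle G(X),\Delta X\rangle=-\lambda^2$, and (3) gives

$$\|\Delta X\|_F\le\lambda\le\|C\|+\sqrt n. \tag{5}$$

For $\Delta X\ne0$ put

$$\varphi(\alpha):=f(X+\alpha\Delta X),\qquad\bar\alpha:=\sup\{\alpha\mid X+\alpha\Delta X\succ0\},\qquad\hat\alpha:=\min\{1,\bar\alpha\}.$$

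Given $\theta\in(0,1)$, we call a step length $\alpha\in(0,\bar\alpha)$ *admissible* if

$$\varphi(0)-\varphi(\alpha)\ge\theta\max\{\hat\alpha\lambda^2,\ \alpha^2\|\Delta X\|_F^2\}. \tag{6}$$

By convexity the left-hand side is at most $\alpha\lambda^2$. So every admissible step satisfies

$$\theta\hat\alpha\le\alpha<\bar\alpha. \tag{7}$$

**Newton Algorithm:**

1. Fix $X^{(0)}\in\Omega^\circ$ and $\theta\in(0,1)$. For $k=0,1,2,\dots$ repeat Steps 2 and 3.
2. Compute $\Delta X^{(k)}$ from (4). If it vanishes, then $X^{(k)}=X^*$; stop.
3. Choose any admissible $\alpha_k$ and put $X^{(k+1)}:=X^{(k)}+\alpha_k\Delta X^{(k)}$.

A sequence generated in this way is called a *run*.

**Lemma 1** *The following steps are admissible, with a $\theta$ that depends only on the line search parameters.*

1. *The exact minimizer of $\varphi$.*
2. *Every $\alpha\in(0,\bar\alpha)$ satisfying the Wolfe conditions $\varphi(\alpha)\le\varphi(0)-c_1\alpha\lambda^2$ and $\varphi'(\alpha)\ge-c_2\lambda^2$, where $0<c_1<c_2<1$.*
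3. *The backtracking step, i.e. the largest $\alpha\in\{1,\beta,\beta^2,\dots\}$ with $\alpha<\bar\alpha$ that satisfies the first Wolfe condition, where $c_1,\beta\in(0,1)$.*

*Proof* Steps of the first two kinds exist because $\varphi'(\alpha)\to\infty$ as $\alpha\to\bar\alpha$. By (2), $Y\succeq sX$ with $s>0$ implies $\|H\|_Y^2\le\|H\|_{sX}^2=\|H\|_X^2/s$. For $\alpha\le\bar\alpha/2$ we have $X+\alpha\Delta X\succeq X/2$, hence $\varphi''(\alpha)\le2\lambda^2$ and

$$\varphi'(\alpha)\le-(1-2\alpha)\lambda^2,\qquad\varphi(\alpha)\le\varphi(0)-\alpha(1-\alpha)\lambda^2.$$

Comparison with $\alpha=\hat\alpha/2$ shows that the exact step gains at least $\hat\alpha\lambda^2/4$. A Wolfe step has $\alpha\ge(1-c_2)\hat\alpha/2$, and the backtracking step has $\alpha\ge\beta(1-c_1)\hat\alpha/2$. This gives the first bound in (6).

For the second bound we use $\varphi''\ge\|\Delta X\|_F^2$. It shows that the exact step gains at least $\frac12\alpha^2\|\Delta X\|_F^2$. It also shows that every descent step has $\alpha\lambda^2\ge\frac12\alpha^2\|\Delta X\|_F^2$, which settles the other two cases. ∎

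## 3 A first example

In this section $\Omega=\{X\succeq0\mid\operatorname{tr}X=1\}$, so that $X^*=e^{-C}/\operatorname{tr}e^{-C}$ is the Gibbs state of $C$. Let $\kappa(X):=x_n/x_1$ be the condition number of $X$.

**Lemma 2** *Let $M,\gamma>0$ and $\theta\in(0,1)$. There are constants $\kappa_0$ and $c_0$, independent of $n$, with the following property. If $\|C\|\le M$, $\kappa(X^{(0)})\ge\kappa_0$ and*

$$X^{(0)}+CX^{(0)}C\succeq2\gamma\|X^{(0)}\|\,I, \tag{8}$$

*then every run converges to a singular matrix, and*

$$\|X^{(k)}-X^{(0)}\|\le c_0\,\kappa(X^{(0)})^{-1/3}\|X^{(0)}\|\quad\text{for all }k.$$

*Proof* We first analyze one step from a point $X$, working in an eigenbasis of $X$ and assuming

$$(CXC)_{11}\ge\gamma x_n. \tag{9}$$

Put $\kappa:=\kappa(X)$ and $w:=\sqrt\kappa/\log\kappa$. The estimates below hold once $\kappa$ exceeds a bound depending only on $M,\gamma,\theta$.

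With $\nu:=\operatorname{tr}XG(X)$, the Newton direction is $\Delta X=-\int_0^1X^s(G(X)-\nu I)X^{1-s}ds$. Thus

$$K:=X^{-1/2}\Delta X\,X^{-1/2}=-\int_{-1/2}^{1/2}X^sCX^{-s}\,ds-(\log X-\nu I).$$

Since $\|X^sCX^{-s}\|\le M\kappa^{|s|}$ and $\|\log X-\nu I\|\le M+\log\kappa$, we obtain

$$\|K\|\le3Mw,\qquad|K_{11}|\le2M+\log\kappa=o(w),\qquad\|\Delta X\|\le(2M+\log\kappa)x_n.$$

Let $v$ be the first column of $K$ with its first entry replaced by zero. The inequality $t-1\ge\log t$ for $t=x_j/x_1$ yields $\Lambda_{1j}\ge x_j/(1+\log\kappa)$. So (9) implies

$$\|v\|^2=\sum_{j\ge2}\frac{\Lambda_{1j}^2|C_{1j}|^2}{x_1x_j}\ge\frac{\sum_{j\ge2}x_j|C_{1j}|^2}{x_1(1+\log\kappa)^2}\ge\frac{\gamma\kappa-M^2}{(1+\log\kappa)^2}\ge\frac{\gamma w^2}2.$$

The vector $z:=e_1-v/(3Mw)$ satisfies $\|z\|^2\le2$ and $z^*Kz\le K_{11}-\|v\|^2/(3Mw)$. Hence $K$ has an eigenvalue below $-\gamma w/(13M)$, and

$$\frac1{3Mw}\le\bar\alpha\le\frac{13M}{\gamma w}<1.$$

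Let $\alpha$ be admissible and $X^+:=X+\alpha\Delta X=X^{1/2}(I+\alpha K)X^{1/2}$. From $(1+t)^{-1}=1-t+t^2/(1+t)$ and (7),

$$x_1\big[(X^+)^{-1}\big]_{11}\ge1-\alpha K_{11}+\frac{\alpha^2\|v\|^2}{1+\alpha\|K\|}\ge1-o(1)+\frac{\theta^2\gamma/(18M^2)}{1+39M^2/\gamma}.$$

Thus the smallest eigenvalue shrinks by a fixed factor, whereas $\|X^+-X\|=O(\kappa^{-1/2}\log^2\kappa)\,x_n$. Consequently there is $c=c(M,\gamma,\theta)>0$ with

$$\kappa(X^+)\ge(1+c)\kappa,\qquad\|X^+-X\|\le\kappa^{-1/3}\|X\|. \tag{10}$$

Now suppose that (10) holds for the first $k$ steps of a run. Then $\|X^{(k)}-X^{(0)}\|\le\eta\|X^{(0)}\|$, where

$$\eta:=\prod_{j\ge0}\Big(1+(1+c)^{-j/3}\kappa(X^{(0)})^{-1/3}\Big)-1=O\big(\kappa(X^{(0)})^{-1/3}\big).$$

For large $\kappa_0$, (8) then gives $X^{(k)}+CX^{(k)}C\succeq\frac32\gamma\|X^{(k)}\|I$. The $(1,1)$ entry of this inequality yields (9) at $X^{(k)}$, provided $1/\kappa_0\le\gamma/2$. By induction, (10) holds at every step. The iterates therefore converge, and their condition numbers tend to infinity. ∎

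The smallest instance is

$$C=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad X^{(0)}=\begin{bmatrix}\epsilon&0\\0&1-\epsilon\end{bmatrix},\qquad X^{(0)}+CX^{(0)}C=I.$$

For small $\epsilon>0$, every run stays within $O(\epsilon^{1/3})$ of $X^{(0)}$, although both diagonal entries of $X^*$ equal $\frac12$. In high dimension most starting points behave in this way.

**Theorem 1** *Fix $M\ge1$ and $\theta\in(0,1)$. For each $n\ge2$ let $C\in\mathbb S^n$ satisfy $\operatorname{tr}C=0$, $\|C\|\le M$ and $\operatorname{tr}C^2\ge n/M^2$. Let $X^{(0)}$ be uniformly distributed on the set of density matrices. There are numbers $\epsilon_n\to0$ such that, with probability at least $1-\epsilon_n$, every run from $X^{(0)}$ converges to a singular matrix $\bar X$ and*

$$f(X^{(0)})-f(\bar X)\le\epsilon_n,\qquad f(X^{(0)})-f(X^*)\ge\tfrac12-\epsilon_n.$$

*Proof* The matrix $X^{(0)}$ is distributed as $WW^*/\operatorname{tr}WW^*$, where $W$ is a standard Gaussian matrix of size $n\times n$ in the complex case [20] and $n\times(n+1)$ in the real case. (For these sizes the Wishart density depends only on the trace.) Its eigenbasis may be taken Haar distributed and independent of the eigenvalues.

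In probability, $nx_n\to4$, and the empirical distribution of the numbers $nx_i$ tends to the Marchenko–Pastur law $\frac1{2\pi}\sqrt{(4-t)/t}\,dt$ on $(0,4]$; see [1]. In particular $\kappa(X^{(0)})\to\infty$ in probability.

To verify (8), let $\xi\in(0,\frac12)$ and $r:=\lfloor\xi n\rfloor$. Let $E$ be the span of the first $r$ eigenvectors and $\Pi$ the orthogonal projector onto $E^\perp$. Consider a unit vector $u\in E$ with fixed coordinates in the eigenbasis. It is uniformly distributed on the sphere, and given $u$, the space $E^\perp$ is a uniformly random subspace of $u^\perp$ of dimension at least $n/2$.

Let $y:=Cu-(u^*Cu)u\in u^\perp$. The means of $\|Cu\|^2$ and $u^*Cu$ are $\operatorname{tr}C^2/n$ and $0$. Concentration of measure on the sphere [17, Chap. 5] therefore gives

$$\|y\|\ge\frac1{2M},\qquad\|\Pi Cu\|=\|\Pi y\|\ge\frac{\|y\|}2,$$

except with probability $O(e^{-c'n})$, where $c'>0$ depends only on $M$. The unit sphere of $E$ has a $1/(8M^2)$-net with at most $(1+16M^2)^{2r}$ points. Fix $\xi$ so small that a union bound applies. Then, with probability tending to one, $\|\Pi Cu\|\ge\|u\|/(8M)$ for all $u\in E$. Applying this to $u=z-\Pi z$ gives

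$$\|z\|\le8M\|\Pi Cz\|+(1+8M^2)\|\Pi z\|\quad\text{for all }z.$$

Thus $\Pi+C\Pi C\succeq\gamma'I$ with $\gamma'=\gamma'(M)>0$. The limit law has no atom at zero. Hence, for some $\delta=\delta(\xi)>0$ and with probability tending to one, $X^{(0)}\succeq(\delta/n)\Pi$ and $\|X^{(0)}\|\le5/n$. This proves (8) with $\gamma=\delta\gamma'/10$.

By Lemma 2, with probability tending to one all runs have singular limits, and $n\|\bar X-X^{(0)}\|\to0$ in probability, uniformly over the runs. For a density matrix $X$,

$$f(X)-f(I/n)=\langle C,X\rangle+\frac1n\sum_i(nx_i)\log(nx_i).$$

Weyl's inequality and the uniform continuity of $t\log t$ on $[0,6]$ now give $f(X^{(0)})-f(\bar X)\to0$. At $X^{(0)}$ the first term on the right tends to zero in probability, since $\mathbb E|\langle C,X^{(0)}\rangle|\le\mathbb E|u^*Cu|\to0$. The second tends to the Marchenko–Pastur mean of $t\log t$, which is $\frac12$ (cf. [15]). As $f(X^*)\le f(I/n)$, the proof is complete. ∎

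## 4 Curved boundaries

We return to a general $\Omega$. In this section gradients and Hessians are taken within $\mathcal A$.

Call $P\in\partial\Omega$ *smooth* if, near $P$, the set $\partial\Omega$ is an analytic hypersurface of $\mathcal A$ on which the rank is constant. The set $\partial\Omega$ is a semialgebraic topological sphere, and it has a finite stratification by analytic manifolds of constant rank [4, Chap. 9]. The strata of dimension $m-1$ give finitely many connected, relatively open *patches* of smooth points. Their union is dense and has full measure in $\partial\Omega$.

Let $P$ be smooth with kernel of dimension $p$, and let $\rho(X)$ be the sum of the $p$ smallest eigenvalues of $X$. This function is concave, and it is analytic near $P$. It is positive on $\Omega^\circ$ and vanishes on $\partial\Omega$ near $P$. By concavity $\nabla\rho(P)\ne0$. So near $P$ we have $\partial\Omega=\{\rho=0\}$ and $\Omega^\circ=\{\rho>0\}$.

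Let the columns of $U(X)$ be an analytic orthonormal basis of the invariant subspace for these $p$ eigenvalues. The matrix $U(X)^*XU(X)$ vanishes on $\{\rho=0\}$, and therefore

$$U(X)^*XU(X)=\rho(X)S(X) \tag{11}$$

with $S$ analytic and $\operatorname{tr}S=1$. Along a segment from $P$ into $\Omega^\circ$ the smallest eigenvalue grows at least linearly, so $S(P)\succ0$. Since $\operatorname{tr}(\rho S\log(\rho S))=\rho\log\rho+\rho\operatorname{tr}(S\log S)$, we arrive at

$$f_C=\rho\log\rho-\rho+h+\langle C,\cdot\rangle, \tag{12}$$

where $h$ is analytic in a full neighborhood of $P$ in $\mathcal A$ and does not depend on $C$.

Put $N:=\nabla\rho$ and $B:=-\nabla^2\rho\succeq0$. With all derivatives evaluated at $P$, define

$$T(P):=\{H\in\mathcal L\mid\langle N,H\rangle=0,\ BH=0\},\qquad V(P):=\mathbb RN+(\nabla^2h)\,T(P).$$

We call $P$ *curved* if the second fundamental form of $\partial\Omega$ at $P$ is nonzero. Equivalently, $T(P)$ is not the whole tangent space. At a curved point $\dim T(P)\le m-2$, so $V(P)$ is a proper subspace of $\mathcal L$.

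The next lemma shows that curved points trap the iterates. The parameter $b$ will be needed in Sect. 6.

**Lemma 3** *Let $P$ be curved, $W\in\mathcal L\setminus V(P)$ and $\theta\in(0,1)$. There are $r,c_0>0$ and a neighborhood $\mathcal U$ of $P$ with the following property. If $C\in\mathcal L$ and $b\ge1$ satisfy*

$$\|b^{-1}(C+\nabla h(P))-W\|_F\le r, \tag{13}$$

*then every run for $f_C$ with $X^{(0)}\in\mathcal U\cap\Omega^\circ$ converges to a point of $\partial\Omega$ and has total length at most $c_0\,\rho(X^{(0)})^{1/3}$.*

*Proof* The symbols $O$ and $o$ refer to the limit in which $X\to P$ in $\Omega^\circ$ and the left-hand side of (13) tends to zero, uniformly in $b\ge1$. Put $\rho:=\rho(X)$, $\ell:=\log(1/\rho)$ and $d:=\Delta X/b$, and evaluate all derivatives at $X$. By (5), both $d$ and $\lambda/b$ are bounded. Differentiating (12) twice gives

$$\frac{\langle N,d\rangle^2}{\rho}+\ell\langle d,Bd\rangle=\frac{\lambda^2}{b^2}-\langle d,(\nabla^2h)d\rangle=O(1).$$

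Hence $\langle N,d\rangle\to0$ and $Bd\to0$. So every limit point of $d$ belongs to $T(P)$. The Newton equation, divided by $b$, reads

$$\Big(\frac{\langle N,d\rangle}{\rho}-\frac\ell b\Big)N+\ell Bd+(\nabla^2h)d+W=o(1). \tag{14}$$

It has two consequences. First, the coefficient of $N$ is $O(\ell)$, so

$$\langle N,d\rangle=O(\rho\ell).$$

Second, $\ell\|Bd\|_F$ is bounded away from zero. Otherwise, along a sequence with $\ell Bd\to0$, the coefficient of $N$ would be bounded, and a subsequential limit of (14) would give $W\in V(P)$. Since $B\succeq0$ is bounded, it follows that

$$q:=\langle d,Bd\rangle\ge c/\ell^2\quad\text{for some }c>0.$$

Let $s:=\sqrt{2\rho/q}=O(\sqrt\rho\,\ell)$. Taylor's formula gives, uniformly for $t\in[0,2]$,

$$\rho(X+tsd)=\rho-t^2\rho+O(s\rho\ell)+O(s^3)=\rho\,(1-t^2+o(1)).$$

Thus $b\bar\alpha=(1+o(1))s$, and in particular $\bar\alpha<1$. By (7), an admissible step corresponds to a value of $t$ between $\theta-o(1)$ and $1+o(1)$. So there is $r>0$ such that, whenever (13) holds and $\|X-P\|_F\le r$, the next iterate satisfies

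$$\rho(X^+)\le(1-\theta^2/2)\,\rho(X),\qquad\|X^+-X\|_F\le\rho(X)^{1/3}.$$

Let $c_0:=\sum_{j\ge0}(1-\theta^2/2)^{j/3}$, and choose $\mathcal U$ so that $\|X-P\|_F+c_0|\rho(X)|^{1/3}<r$ on $\mathcal U$. By induction, a run starting in $\mathcal U$ stays within distance $r$ of $P$. It has the stated length, and $\rho(X^{(k)})\to0$. ∎

**Theorem 2** *Suppose that $\Omega$ is not a polytope. Then there is a proper affine subspace $\mathcal E\subset\mathcal L$ with the following property. For every $C\in\mathcal L\setminus\mathcal E$ and $\theta\in(0,1)$, there is a nonempty open subset of $\Omega^\circ$ from which every run converges to a singular, hence non-optimal, matrix. The same set serves for all costs sufficiently close to $C$.*

*Proof* If no point were curved, each patch would lie in a supporting hyperplane of $\Omega$. By density, finitely many supporting hyperplanes would cover $\partial\Omega$, and $\Omega$ would be a polytope. So there is a curved point $P$. Put $\mathcal E:=-\nabla h(P)+V(P)$, and apply Lemma 3 with $b=1$ and $W=C+\nabla h(P)$. ∎

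## 5 Polytopes

A spectrahedron may be a polytope even though its elements do not commute. An example is the convex hull of the projectors onto $n$ linearly independent, non-orthogonal vectors. The following proof therefore makes no use of a common eigenbasis.

**Lemma 4** *Let $\Omega$ be a polytope, $\bar X\in\partial\Omega$, and $Q$ the orthogonal projector onto $\ker\bar X$. Then $\langle Q,\Delta X\rangle>0$ for all $X\in\Omega^\circ$ sufficiently close to $\bar X$.*

*Proof* Let $\sigma:=\langle Q,X\rangle>0$. All estimates refer to $X\to\bar X$, so that $\sigma\to0$. Write $X$ as a convex combination of vertices, and separate those orthogonal to $Q$ from the others. Since there are finitely many vertices, this gives

$$X=(1-\tau)Y+\tau Z,\qquad Y,Z\in\Omega,\quad QY=0,\quad0<\tau=O(\sigma).$$

Then $H:=X-Y\in\mathcal L$ is $O(\sigma)$, and $Y\to\bar X$. Hence $Y$ has the same kernel as $\bar X$, and its pseudoinverse $Y^\dagger$ is bounded.

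Let $p:=\operatorname{rank}Q$, let $u_1,\dots,u_n$ be an orthonormal eigenbasis of $X$, and put $Q':=\sum_{i\le p}u_iu_i^*$. Regarding $X$ as a perturbation of $Y$, we see that $x_i=O(\sigma)$ for $i\le p$, that the other eigenvalues are bounded away from zero, and that $Q'-Q=O(\sigma)$.

For $i\le p$, the relations $Z^2\preceq Z$ and $\tau Z\preceq X$ give $\|\tau Zu_i\|^2\le\tau x_i$. As $(1-\tau)Yu_i=x_iu_i-\tau Zu_i$ and $Y=YY^\dagger Y$, we obtain

$$\|Yu_i\|=O(\sqrt{\sigma x_i}),\qquad|u_i^*Yu_j|=O(\sigma\sqrt{x_ix_j})\qquad(i,j\le p). \tag{15}$$

Write $H=Q'X+E$. In the eigenbasis, $E_{ij}=-Y_{ij}$ if $\min\{i,j\}\le p$, and $E_{ij}=H_{ij}$ otherwise. We estimate $|E_{ij}|^2/\Lambda_{ij}$ in three cases.

* For $i,j>p$ it is $O(\sigma^2)$.
* For $i,j\le p$ it is $O(\sigma^2)$, by (15) and $\Lambda_{ij}\ge\sqrt{x_ix_j}$.
* For $i\le p<j$ we have $1/\Lambda_{ij}=O(\log(1/x_i))$. By (15) the quotient is $O(\sigma x_i\log(1/x_i))=O(\sigma^2\log(1/\sigma))$.

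Therefore $\|E\|_X=O(\sigma\sqrt{\log(1/\sigma)})$.

Now insert $H$ into (4). Since $\mathcal H_X[Q'X]=Q'$,

$$\langle Q',\Delta X\rangle=-\sum_{i\le p}x_i\log x_i-\langle C,H\rangle-\langle\log X,E\rangle-\langle E,\mathcal H_X[\Delta X]\rangle.$$

By (3) and (5), the last three terms are $O(\sigma)+O(\|E\|_X)$. Moreover,

$$\sum_{i\le p}x_i=\langle Q',H\rangle+\langle Q',Y\rangle=\langle Q,H\rangle+O(\sigma^2)=\sigma+O(\sigma^2).$$

So the first term is at least $(1-o(1))\,\sigma\log(1/\sigma)$. Replacing $Q'$ by $Q$ changes the left-hand side by $O(\sigma)$. Hence $\langle Q,\Delta X\rangle\ge(1-o(1))\,\sigma\log(1/\sigma)>0$. ∎

**Theorem 3** *If $\Omega$ is a polytope, then for all $C$, all $X^{(0)}\in\Omega^\circ$ and all $\theta\in(0,1)$, every run stops at $X^*$ or converges to $X^*$.*

*Proof* Consider an infinite run. By (6), $\hat\alpha_k\lambda_k^2\to0$ and $X^{(k+1)}-X^{(k)}\to0$. In particular, the set of accumulation points is connected.

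We first show that the run converges. Suppose that every accumulation point minimizes $f$ on some face of $\Omega$. There are only finitely many such points, so there is only one accumulation point.

Otherwise, some accumulation point $\bar X$ lies in the relative interior of a face $F$ (possibly $F=\Omega$) and does not minimize $f$ on $F$. Choose $H$ with $\bar X\pm2H\in F$ and $f(\bar X+H)<f(\bar X)$. Since $\Omega$ is a polytope, $X\pm H\in\Omega$ for all $X\in\Omega^\circ$ near $\bar X$. Then $HX^{-1}H\preceq X$, and (3) gives $\|H\|_X\le1$. By (4), convexity and continuity, there is $\delta>0$ with

$$\lambda\ge-\langle G(X),H\rangle\ge f(X)-f(X+H)\ge\delta$$

in a ball around $\bar X$. For large $k$ with $X^{(k)}$ in this ball we thus have $\hat\alpha_k=\bar\alpha_k<1$, and

$$\|X^{(k+1)}-X^{(k)}\|_F\le\hat\alpha_k\lambda_k\le\frac{f(X^{(k)})-f(X^{(k+1)})}{\theta\delta}.$$

The right-hand sides are summable. So the run eventually stays in the ball and converges.

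Let $\bar X$ now denote the limit. If $\bar X\in\partial\Omega$, the positive numbers $\langle Q,X^{(k)}\rangle$ tend to zero, but by Lemma 4 they eventually increase. This is impossible, so $\bar X\in\Omega^\circ$. Then $\hat\alpha_k$ is bounded away from zero by (5). Hence $\lambda_k\to0$ and $\bar X=X^*$. ∎

Lemma 1 and Theorems 2 and 3 prove the equivalence stated in the title, for each of the three line searches.

The exceptional set in Theorem 2 cannot be omitted. In the setting of Sect. 3 with $C=0$, all Newton directions are diagonal in an eigenbasis of $X^{(0)}$. Every run is then a run on a simplex, and it converges to $X^*$.

## 6 Using exact or Wolfe line searches at low temperature

When entropy is used to regularize the semidefinite program $\min_\Omega\langle C,X\rangle$, one minimizes $f_{bC}$ for a large inverse temperature $b$. We show that the first step then typically lands in a trap. The results of this section use the second Wolfe condition and do not cover backtracking.

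Let $C\in\mathcal L\setminus\{0\}$ and $X^{(0)}\in\Omega^\circ$, and let $\pi$ be the orthogonal projection onto $\mathcal L$. Define $d^0\in\mathcal L$ by $\pi\mathcal H_{X^{(0)}}[d^0]=-C$. Let $P=P(X^{(0)},C)$ be the point where the ray from $X^{(0)}$ in the direction $d^0$ meets $\partial\Omega$.

**Lemma 5** *Suppose that $P$ is curved and $C\notin V(P)$. Use exact steps, or Wolfe steps with fixed $c_1,c_2$. Then for all sufficiently large $b$, every run for $f_{bC}$ from $X^{(0)}$ converges to a singular matrix. As $b\to\infty$ these limits tend to $P$, and $P$ does not minimize $\langle C,\cdot\rangle$ on $\Omega$.*

*Proof* We have $\Delta X^{(0)}/b\to d^0$. Suppose that $X^{(1)}$ stayed in a compact subset of $\Omega^\circ$ along a sequence $b\to\infty$. Then both $\varphi'(0)/b^2$ and $\varphi'(\alpha_0)/b^2$ would tend to $\langle C,d^0\rangle<0$. This is impossible for an exact step and for a Wolfe step. Hence $X^{(1)}\to P$, uniformly over the possible steps.

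Now apply Lemma 3 with $W=C$, cost $bC$ and starting point $X^{(1)}$. Finally, a smooth point can minimize $\langle C,\cdot\rangle$ only if $C\in\mathbb RN\subset V(P)$. ∎

**Theorem 4** *If $\Omega$ has no face of dimension $m-1$, then the conclusions of Lemma 5 hold for Lebesgue almost every pair $(X^{(0)},C)\in\Omega^\circ\times\mathcal L$.*

*Proof* The locally Lipschitz map $(X,P,t)\mapsto(X,\ t\,\pi\mathcal H_X[X-P])$ sends $\Omega^\circ\times\partial\Omega\times(0,\infty)$ onto $\Omega^\circ\times(\mathcal L\setminus\{0\})$. It maps null sets to null sets, and the image of $(X,P,t)$ has exit point $P$. It suffices to verify the hypotheses of Lemma 5 for almost all triples.

On each patch the second fundamental form is analytic. It does not vanish identically, because $\Omega$ has no facet. So almost every $P\in\partial\Omega$ is curved.

Fix a curved $P$ and a nonzero $H\in\mathcal L$ orthogonal to $V(P)$. Differentiating (11) at $P$ gives $U(P)^*HU(P)=\langle N,H\rangle S(P)=0$. The columns of $U(P)$ span $\ker P$ and $H\ne0$, so $HP\ne0$.

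Let $\psi(X):=\langle H,\mathcal H_X[X-P]\rangle=\operatorname{tr}H-\langle H,\mathcal H_X[P]\rangle$ and $R_s:=(X+sI)^{-1}$. By (2), the derivative of $\psi$ in the direction $H$ equals

$$2\int_0^\infty\big\|R_s^{1/2}HR_sP^{1/2}\big\|_F^2\,ds.$$

It is positive, because $sHR_sP\to HP\ne0$ as $s\to\infty$. Thus $\psi$ has at most one zero on each line parallel to $H$. Hence $\pi\mathcal H_X[X-P]\notin V(P)$ for almost every $X$, and Fubini's theorem completes the proof. ∎

One might hope to avoid failure by starting at the center of $\Omega$. The regularized Max-Cut relaxation [12] shows that this is not enough.

**Corollary 1** *Let $\Omega$ be the set of real positive semidefinite matrices with all diagonal entries $1/n$, and let $X^{(0)}=I/n$. If $C$ is the adjacency matrix of a connected graph that is not regular, then the conclusions of Lemma 5 hold.*

*Proof* Here $n\ge3$, and $\mathcal L$ consists of the symmetric matrices with zero diagonal. By the Perron–Frobenius theorem, the largest eigenvalue $\omega>0$ of $C$ is simple and has a unit eigenvector $u$ with positive entries. We have $d^0=-C/n$ and $P=(I-C/\omega)/n$, with kernel $\mathbb Ru$.

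The smallest eigenvalue $\rho$ is analytic near $P$ and has a nonzero gradient, so $P$ is smooth. Eigenvalue perturbation gives

$$\langle N,H\rangle=u^THu,\qquad\langle H,BH\rangle=2u^THP^\dagger Hu.$$

Hence $T(P)=\{H\in\mathcal L\mid Hu=0\}$. Varying the entries $H_{1j}=H_{j1}$ shows that the map $H\mapsto Hu$ on $\mathcal L$ has rank at least $n-1\ge2$. So $P$ is curved.

In (12) we now have $h=\sum_{i\ge2}(x_i\log x_i-x_i)$. For $H\in T(P)$ this gives $(\nabla^2h)H=\pi E$, where $Eu=0$ and $E_{ij}=H_{ij}/\Lambda_{ij}$ for $i,j\ge2$ in an eigenbasis of $P$.

Suppose that $C\in V(P)$. Then $C=\mu uu^T+E+Y$ for such an $E$, a scalar $\mu$, and a matrix $Y$ that is diagonal in the standard basis. Applying both sides to $u$ gives $Yu=(\omega-\mu)u$. Since $u$ has no zero entry, $Y=yI$ for a scalar $y$. Therefore $E$ commutes with $P$, and $H=PE=P(C-yI)$. As $H$ has zero diagonal,

$$0=nH_{ii}=-y-(C^2)_{ii}/\omega\quad\text{for all }i.$$

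But $(C^2)_{ii}$ is the degree of vertex $i$, so the graph would be regular. Hence $C\notin V(P)$, and Lemma 5 applies. ∎

## References

1. Bai, Z., Silverstein, J.W.: Spectral Analysis of Large Dimensional Random Matrices, 2nd edn. Springer, New York (2010)
2. Bhatia, R.: Matrix Analysis. Springer, New York (1997)
3. Bigelow, J.H.: Computing equilibrium compositions of ideal chemical systems. Technical Report 70-4, Department of Operations Research, Stanford University (1970)
4. Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer, Berlin (1998)
5. Boyd, S., Vandenberghe, L.: Convex Optimization. Cambridge University Press, Cambridge (2004)
6. Byrd, R., Marazzi, M., Nocedal, J.: On the convergence of Newton iterations to non-stationary points. Math. Program. **99**, 127–148 (2004)
7. Chhatoi, S.P., Lasserre, J.B.: Shannon- and von Neumann-entropy regularizations of linear and semidefinite programs. arXiv:2503.23815 (2025)
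8. Faybusovich, L., Zhou, C.: Long-step path-following algorithm for quantum information theory: some numerical aspects and applications. arXiv:1906.00037 (2019)
9. Ferris, A.J., Poulin, D.: Algorithms for the Markov entropy decomposition. arXiv:1212.1442 (2012)
10. Jarre, F., Toint, Ph.L.: Simple examples for the failure of Newton's method with line search for strictly convex minimization. Math. Program. **158**, 23–34 (2016)
11. Li, Y.-H., Cevher, V.: Convergence of the exponentiated gradient method with Armijo line search. arXiv:1712.08480 (2017)
12. Lindsey, M.: Fast randomized entropically regularized semidefinite programming. arXiv:2303.12133 (2023)
13. Mascarenhas, W.: Newton's iterates can converge to non-stationary points. Math. Program. **112**, 327–334 (2008)
14. Muramatsu, M.: Affine scaling algorithm fails for semidefinite programming. Math. Program. **83**, 393–406 (1998)
15. Page, D.N.: Average entropy of a subsystem. Phys. Rev. Lett. **71**, 1291–1294 (1993)
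16. Pavlov, D., Sturmfels, B., Telen, S.: Gibbs manifolds. arXiv:2211.15490 (2022)
17. Vershynin, R.: High-Dimensional Probability. Cambridge University Press, Cambridge (2018)
18. Wächter, A., Biegler, L.T.: Failure of global convergence for a class of interior point methods for nonlinear programming. Math. Program. **88**, 565–574 (2000)
19. White, W.B., Johnson, S.M., Dantzig, G.B.: Chemical equilibrium in complex mixtures. J. Chem. Phys. **28**, 751–755 (1958)
20. Życzkowski, K., Sommers, H.-J.: Induced measures in the space of mixed quantum states. J. Phys. A **34**, 7111–7125 (2001)
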